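# Variable importances in finite forests: when one randomized tree is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Louppe, Wehenkel, Sutera and Geurts (2013) expressed the Mean Decrease Impurity (MDI) importances of an infinite ensemble of totally randomized trees as weighted sums of conditional mutual informations. We remove the assumption that the ensemble is infinite. For every distribution and every number of trees, we compute the exact variance around their formula and give a sharp bound on the mean absolute error. Both vanish for a *single* tree as soon as two independent observations differ in many variables. For inputs that are well spread, but possibly strongly dependent, we give a necessary and sufficient condition for a forest of any size to recover the whole vector of importances. For $p$ independent, non-degenerate inputs, one tree does so with total error $O(\log p/p)$, whatever the interactions, and this rate is optimal.

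## 1 Motivation

Forests of randomized trees (Breiman, 2001; Geurts et al., 2006) are often grown in order to rank variables. The main theorem of Louppe et al. (2013) says what such a ranking measures: for totally randomized trees, MDI importances decompose the information that the inputs carry about the output. The theorem holds for arbitrary dependence and interactions, but it concerns infinitely many trees.

This restriction looks essential. If $Y=X_1\oplus X_2$, each branch credits everything to whichever of the two variables it tests last. Scornet (2023) argues, for CART, that interactions and dependence make averaging over trees necessary. Practical advice is also to grow more trees when there are more variables (see the review in Porvatov et al., 2026).

In this work, we show that totally randomized trees behave differently. Their branches order the variables independently once they have separated, so a tree averages over orderings by itself, and does so better as $p$ grows. We quantify this effect sharply and determine when it replaces the ensemble.

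Section 2 recalls the setting and earlier results. Section 3 gives the finite-ensemble form of the theorem, and section 4 treats all variables simultaneously. Section 5 covers independent inputs and other variants, section 6 works out two examples, and section 7 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Totally randomized trees

Let $V=\{X_1,\dots,X_p\}$ and $Y$ take finitely many values, with joint law $P$. Write $V^{-m}=V\setminus\{X_m\}$, and let $\mathcal P_k(\cdot)$ denote the subsets of size $k$. Information is measured in nats, and $h=\ln|\mathcal Y|$, where $|\mathcal Y|\ge2$ is the number of classes.

A node $t=(B,b)$ is the event that the variables $B$ tested above it take the values $b$. Its depth is $|B|$ and its mass is $P(t)$. Nodes of zero mass are discarded. In a fully developed *totally randomized tree*, each node of depth less than $p$ independently draws a uniform variable $v(t)\in V\setminus B$ and has one child per value of that variable. The *gain* of the node is $\gamma(t)=P(t)\,I(v(t);Y\mid t)$. As in Louppe et al. (2013), gains are evaluated under $P$.

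### 2.2 Variable importances

The MDI importance of $X_m$ in a forest of $n$ independent trees is

$$
\mathrm{Imp}_n(X_m)=\frac1n\sum_T\ \sum_{t\in T:\,v(t)=X_m}\gamma(t). \tag{1}
$$

Theorem 1 of Louppe et al. (2013) identifies its limit as $n\to\infty$, which is also its mean:

$$
\mathrm{Imp}(X_m)=\sum_{k=0}^{p-1}w_k\sum_{B\in\mathcal P_k(V^{-m})}I(X_m;Y\mid B),\qquad w_k=\frac1{\binom pk(p-k)}. \tag{2}
$$

Sutera et al. (2021) recognized (2) as a Shapley value. Indeed, the set $S_m$ of variables preceding $X_m$ in a uniform ordering equals $B$ with probability $w_{|B|}$. Scornet (2023) showed that one CART tree gives consistent importances in additive models with independent inputs. Soonaye et al. (2026) analyze the expected MDI, hence the infinite forest, in linear models with added noise variables.

Work on finite ensembles treats each tree as one Monte Carlo draw. Lopes et al. (2020) estimate the resulting error in the importances by a bootstrap. The analysis of permutation sampling for Shapley values (Castro et al., 2009; Maleki et al., 2013) applies to (1) and bounds its variance by $h^2/(4n)$. Better choices of permutations are studied by Mitchell et al. (2022), and one pair of opposite permutations is exact when interactions have order at most two (Mayer and Wüthrich, 2025). We know of no earlier result that recovers (2) with a bounded number of trees under general interactions.

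## 3 Variable importances derived from a finite ensemble

Fix $X_m$ and a node $t$ above which $X_m$ has not been tested. Order the unused variables uniformly at random. Let $S$ be the set of those preceding $X_m$, and put $g_t(S)=I(X_m;Y\mid S,t)$. The effect of splitting $t$ on $X_j$ is

$$
\delta_t(j)=\mathbb E[g_t(S)\mid X_j\text{ comes first}]-\mathbb E[g_t(S)].
$$

Let $d_m$ be the number of variables of $V^{-m}$ on which two independent observations differ, and set

$$
\kappa_m=\mathbb E\,\frac1{1+d_m}.
$$

**Theorem 1.** *For every distribution and every $n\ge1$,*

$$
\mathbb E\big(\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)\big)^2
=\frac1n\sum_{k=0}^{p-1}w_k\sum_{B\in\mathcal P_k(V^{-m})}\sum_bP(B=b)^2\sum_{X_j\notin B}\delta_{(B,b)}(j)^2
\ \le\ \frac{h^2\kappa_m}{n}. \tag{3}
$$

*The bound becomes false if it is multiplied by any constant less than one.*

*Proof.* Appendix B. □

The variance thus decomposes with the same weights as the mean, and its bound does not depend on how $Y$ relates to the inputs. If $d_m\to\infty$ in probability, then $\kappa_m\to0$, and formula (2) holds in the limit for one tree.

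The variance can be dominated by rare events, such as $X_m$ being drawn at the root. The mean absolute error is then much smaller than the standard deviation. To describe it, let $Q_m$ be the mass of the node at which a random observation meets $X_m$ in a random tree. Define $\varepsilon_m(n)$ as the solution in $(0,1]$ of

$$
\varepsilon=\mathbb E\min\Big\{1,\frac{Q_m}{n\varepsilon}\Big\}. \tag{4}
$$

The right side is continuous, non-increasing and at most $1$, and it tends to $1$ as $\varepsilon\to0$. The solution therefore exists and is unique. It depends only on $n$ and on the law of the inputs.

**Theorem 2.** *For every distribution and every $n\ge1$,*

$$
\mathbb E\,\big|\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)\big|\le\tfrac{17}8\,h\,\varepsilon_m(n). \tag{5}
$$

*Conversely, let $(X_3,\dots,X_p)$ have any law. Let $X_1,X_2$ be uniform modulo $|\mathcal Y|$, independent of each other and of the other inputs, and let $Y=X_1+X_2$ modulo $|\mathcal Y|$. Then, for every $n\ge1$,*

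$$
\mathbb E\,\big|\mathrm{Imp}_n(X_1)-\mathrm{Imp}(X_1)\big|\ge\tfrac1{15}\,h\,\varepsilon_1(n). \tag{6}
$$

*Proof.* Appendix C. □

The bound is thus sharp up to a universal constant, for each ensemble size and each law of the other $p-2$ inputs. Since $\mathbb EQ_m=\kappa_m$ (Appendix A), equation (4) gives

$$
\kappa_m/n\le\varepsilon_m(n)\le\sqrt{\kappa_m/n}.
$$

The hypothesis $n\to\infty$ of the original theorem can therefore be replaced by $n/\kappa_m\to\infty$. In the examples of (6), this weaker hypothesis is also necessary.

## 4 Importances of all variables at once

When the information is shared among many variables, each importance is small, and a more demanding criterion is the total error

$$
\mathcal E=\mathbb E\sum_{m=1}^p\big|\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)\big|.
$$

Consider a sequence of problems with $p\to\infty$, and let $d$ be the Hamming distance between two independent input vectors. We assume:

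**(S)** All variables, including $Y$, take at most $a$ values, and $\eta_p:=\mathbb P(d<\beta p)=o(1/p)$, for some fixed $a\ge2$ and $\beta>0$.

This allows strong dependence. For instance, start from any law on binary inputs and resample each input uniformly, independently and with a fixed positive probability. The result satisfies (S), by Hoeffding's inequality.

Let $J_m$ be the largest of the terms $\gamma(t)/n$ in (1), and let $\mathcal L=\mathbb E\sum_mJ_m$.

**Theorem 3.** *Assume (S), and let $n=n(p)\ge1$ be arbitrary. Then $\mathcal E\to0$ if and only if $\mathcal L\to0$.*

*Proof.* Appendix D. □

This is a condition of Lindeberg type. A forest recovers the vector (2) exactly when the largest contributions, one per variable, are jointly negligible. The sum $\sum_mJ_m$ can be read from the forest itself, even when it has one tree and resampling trees is of no use.

The condition can be translated into a property of the distribution. Define

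$$
I_k=\binom pk^{-1}\sum_{B\in\mathcal P_k(V)}I(B;Y),\qquad
c_k=\binom pk^{-1}\sum_{B\in\mathcal P_k(V)}\sum_bP(B=b)^2.
$$

Here $c_k$ is the probability that two observations agree on $k$ random variables. Under (S),

$$
c_k\le\mathbb E(1-d/p)^k\le e^{-\beta k}+\eta_p. \tag{7}
$$

**Corollary 4.** *Assume (S), and let $k=k(p)$.*

1. *If $pc_k/n\to0$ and $I_k\to0$, then $\mathcal E\to0$.*
2. *If $na^k/p\to0$ and $\mathcal E\to0$, then $I_k\to0$.*

*Proof.* Appendix E. □

So one tree suffices if $\lceil(2/\beta)\ln p\rceil$ random variables carry almost no information about $Y$. It fails if $\lfloor\frac12\log_ap\rfloor$ random variables carry a non-vanishing amount. When $a=2$ and $c_k=O(2^{-k})+o(1/p)$, the two conditions meet. For $n=o(p)$, they then apply at depths $\log_2(p/n)+r$ and $\log_2(p/n)-r$ respectively, with $r\to\infty$ arbitrarily slowly.

## 5 Variants

### 5.1 Independent inputs

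For independent inputs, the error becomes small relative to each importance. Let $\rho=\frac1p\sum_j\sum_xP(X_j=x)^2$.

**Theorem 5.** *Let the inputs be independent and the conditional law of $Y$ be arbitrary. For all $n\ge1$ and $0\le\ell\le p$,*

$$
\mathbb E\big|\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)\big|\le\frac{2\ell}{p-\ell+1}\,\mathrm{Imp}(X_m)+h\sqrt{\rho^\ell/n},
$$

$$
\mathcal E\le\frac{2\ell}{p-\ell+1}\,I(V;Y)+h\sqrt{p\rho^\ell/n}.
$$

*Proof.* Appendix F. □

Suppose that $\rho\le\rho_0<1$. Fix $A\ge1$ and take $\ell=\lceil2(A+1)\ln p/\ln(1/\rho_0)\rceil$. One tree then has total error $O(h\log p/p)$. It also estimates every importance larger than $hp^{-A}$ with expected *relative* error $O(\log p/p)$. Section 6 shows that neither rate can be improved.

### 5.2 Irrelevant variables

Louppe et al. (2013, Theorem 5) showed that irrelevant variables leave (2) unchanged. They do change the fluctuations. Append $s$ independent fair bits to any problem. The number of these bits in $S_m$ is uniform on $\{0,\dots,s\}$, so $\kappa_m=\mathbb EQ_m\le2/(s+1)$. By Theorem 1, for every distribution, the importances of the original variables in one tree converge to (2) as $s\to\infty$.

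### 5.3 Other impurity measures and finite samples

The proofs of (3), (5), Theorem 3 and Corollary 4 use two properties of entropy: it lies in $[0,h]$, and splitting never increases it on average. With impurity decreases in place of mutual informations, these results also hold for the Gini index and for the variance of a bounded output.

Moreover, $P$ may be the empirical distribution of a sample of size $N$. The results then compare a finite forest with the infinite forest on the same data. In that case $\kappa_m$ is the average of $1/(1+d_m)$ over the $N^2$ ordered pairs of observations, and can be computed before any tree is grown.

## 6 Illustration on two artificial problems

**Parity.** Let the inputs be independent fair bits. Then $Q_m=2^{-k}$ with $k$ uniform on $\{0,\dots,p-1\}$, so $y=p\,\varepsilon_m(n)$ solves

$$
y=\sum_{k<p}\min\{1,\,2^{-k}p/(ny)\}.
$$

For $n\le p$, this gives $y\ge1$ and $\log_2\frac p{ny}\le y\le\log_2\frac pn+3$. For $n\ge p$, it gives $p/n\le y^2\le2p/n$. By Theorem 2, the mean absolute error on $X_1$ for $Y=X_1\oplus X_2$ has the following exact orders.

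| | $n=1$ | $1\le n\le p$ | $n\ge p$ |
|---|---|---|---|
| Totally randomized trees | $\ln p\,/\,p$ | $\ln(2p/n)\,/\,p$ | $(np)^{-1/2}$ |
| One random ordering per tree | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |

The second row is permutation sampling, in which all branches of a tree share one ordering. Its error is $h/2$ times an average of $n$ fair signs. It needs of order $(p/\ln p)^2$ trees to match one totally randomized tree of the same size.

**Noisy copies.** Let $Y$ be a fair bit. Given $Y$, let the binary inputs be independent, with $P(X_j=Y\mid Y)=(1+\theta)/2$ and $0\le\theta\le1/2$. Given their outputs, two observations disagree independently on each variable with probability at least $3/8$, so (S) holds.

We have $I_k\le kI(X_1;Y)\le k\theta^2$. Conversely, suppose that $k\to\infty$ and $k\theta^2$ stays away from zero. By the central limit theorem, a majority vote among $k$ inputs then has error bounded below $1/2$ by a fixed margin, so $I_k$ stays away from zero. By Corollary 4, for any $1\le n\le p^\alpha$ with fixed $\alpha<1$,

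$$
\mathcal E\to0\quad\Longleftrightarrow\quad\theta^2\ln p\to0.
$$

In this problem, either one tree is enough or $p^{0.99}$ trees are not.

## 7 Conclusions

We have extended the characterization of Louppe et al. (2013) to every ensemble size, with an exact variance, matching bounds on the mean absolute error, and a criterion for recovering all importances together. In many high-dimensional problems, a single tree already gives the decomposition.

Our results control the randomness of the trees. They do not bound the gap between empirical and population importances. They also keep the multiway, totally random splits of the original theorem, and we leave open whether trees with guided splits average in the same way. Finally, Theorem 3 relies on (S), and a criterion valid for all input laws remains to be found.

## References

- Breiman, L. (2001). Random forests. *Machine Learning* 45.
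- Castro, J., Gómez, D. and Tejada, J. (2009). Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research* 36.
- Cryan, M., Guo, H. and Mousa, G. (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability* 49.
- Davis, B. (1970). On the integrability of the martingale square function. *Israel Journal of Mathematics* 8.
- Geurts, P., Ernst, D. and Wehenkel, L. (2006). Extremely randomized trees. *Machine Learning* 63.
- Lépingle, D. (1978). Une inégalité de martingales. *Séminaire de Probabilités* XII.
- Lopes, M. E., Wu, S. and Lee, T. C. M. (2020). Measuring the algorithmic convergence of randomized ensembles: the regression setting. arXiv:1908.01251.
- Louppe, G., Wehenkel, L., Sutera, A. and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. *NIPS* 26.
- Maleki, S., Tran-Thanh, L., Hines, G., Rahwan, T. and Rogers, A. (2013). Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265.
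- Mayer, M. and Wüthrich, M. V. (2025). Shapley values: paired-sampling approximations. arXiv:2508.12947.
- Mitchell, R., Cooper, J., Frank, E. and Holmes, G. (2022). Sampling permutations for Shapley value estimation. arXiv:2104.12199.
- Porvatov, V., Dukhovny, A. and Lange, A. (2026). How many trees in a random forest? A revisited approach with plateau search and Optuna integration. arXiv:2606.03549.
- Scornet, E. (2023). Trees, forests, and impurity-based variable importance in regression. arXiv:2001.04295.
- Soonaye, F., Pinot, R. and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: a population analysis of tree complexity and MDI. arXiv:2612.13104.
- Sutera, A., Louppe, G., Huynh-Thu, V. A., Wehenkel, L. and Geurts, P. (2021). From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS* 34.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.

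# Supplementary materials

## A Notation and elementary facts

Let $\mathcal F_\ell$ be generated by the splits at depths less than $\ell$ in all trees.

Along the branch of a fixed observation, the variables appear in uniform order. A given $(B,b)$ with $|B|=k$ is therefore a node of a tree with probability $1/\binom pk$. Also, for any function $f$,

$$
\mathbb Ef(Q_m)=\sum_kw_k\sum_{B\in\mathcal P_k(V^{-m})}\sum_bP(B=b)\,f\big(P(B=b)\big). \tag{8}
$$

In particular, $\mathbb EQ_m$ is the probability that two independent observations agree on $S_m$. This happens exactly when $X_m$ precedes the $d_m$ variables on which they differ. Hence $\mathbb EQ_m=\kappa_m$.

By the chain rule, the gains in the subtree rooted at $s$ sum to $P(s)I(V;Y\mid s)\le hP(s)$. Likewise, the gains at depths less than $k$ in one tree have expected sum $I_k$.

Given $\mathcal F_\ell$, the subtrees rooted at depth $\ell$ are independent. Suppose that $W=\frac1n\sum_sW_s$, where $s$ runs over the depth-$\ell$ nodes of the forest, the vector $W_s$ is determined by the subtree at $s$, and $\|W_s\|_2\le\alpha P(s)$. Since $\mathbb E\sum_sP(s)^2=nc_\ell$,

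$$
\mathbb E\,\big\|W-\mathbb E[W\mid\mathcal F_\ell]\big\|_2^2\le\alpha^2c_\ell/n. \tag{9}
$$

## B Proof of Theorem 1

The key point is that $g_t$, though not monotone, is a difference of two bounded monotone set functions. This bounds the combined effect of all possible splits independently of $p$.

**Lemma 6.** *At every node above which $X_m$ is unused, $\sum_j\delta_t(j)=0$, $\sum_j|\delta_t(j)|\le2h$ and $\sum_j\delta_t(j)^2\le h^2$.*

*Proof.* For a set function $u$, put $D_ju=\mathbb E[u(S)\mid X_j\text{ first}]-\mathbb Eu(S)$. The first variable is uniform, so $\sum_jD_ju=0$.

Moving $X_j$ to the front of a uniform ordering gives a uniform ordering conditioned to start with $X_j$. Hence

$$
D_ju=\mathbb E[u(S\cup\{X_j\})-u(S)]\quad(j\ne m),\qquad D_mu=-A(u),
$$

where $A(u)=\mathbb Eu(S)-u(\emptyset)$. If $u$ is non-decreasing, it follows that

$$
D_ju\ge0\quad(j\ne m),\qquad\sum_{j\ne m}D_ju=A(u). \tag{10}
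$$

Now $g_t=u^+-u^-$, with $u^+(S)=I(S\cup\{X_m\};Y\mid t)$ and $u^-(S)=I(S;Y\mid t)$. Both are non-decreasing with values in $[0,h]$. Thus

$$
\sum_j|\delta_t(j)|\le A(u^+)+A(u^-)+|A(u^+)-A(u^-)|=2\max\{A(u^+),A(u^-)\}\le2h.
$$

As $\delta_t$ sums to zero, its positive and negative parts each sum to at most $h$. Since $0\le g_t\le h$, we obtain

$$
\sum_j\delta_t(j)^2\le h\big(\max_j\delta_t(j)-\min_j\delta_t(j)\big)\le h^2.\qquad\square
$$

*Proof of Theorem 1.* Apply (2) to the law conditioned on $t$. The expected importance collected by $X_m$ in the subtree at $t$ is $P(t)\,\mathbb Eg_t(S)$, and revealing $v(t)=X_j$ changes this expectation by $P(t)\delta_t(j)$. Revealing the splits in breadth-first order gives the Doob martingale decomposition

$$
\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)=\frac1n\sum_T\ \sum_{t=(B,b)\in T:\ X_m\notin B}P(t)\,\delta_t(v(t)). \tag{11}
$$

The increments are orthogonal. A given node of depth $k$ occurs in a tree with probability $1/\binom pk$, and then draws each unused variable with probability $1/(p-k)$. This proves the equality in (3). The inequality follows from Lemma 6 and (8).

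For optimality, let $X_1=\dots=X_r=Y$ be uniform on $\mathcal Y$. Let the other inputs be independent fair bits, independent of $Y$, and take $m=1$. If a copy of $Y$ has been tested above $t$, then $\delta_t=0$. Otherwise $\delta_t(1)=h(1-1/r)$, $\delta_t(j)=-h/r$ for $2\le j\le r$, and the other entries vanish. Then $\sum_j\delta_t(j)^2=h^2(1-1/r)$.

Let $D\sim\mathrm{Bin}(p-r,1/2)$ count the bits on which two observations differ. The set $S_1$ avoids these bits and the other copies with probability $\mathbb E[1/(r+D)]$. The variance therefore equals

$$
\frac{h^2}n\Big(1-\frac1r\Big)\,\mathbb E\frac1{r+D},\qquad\text{while}\qquad\kappa_1\le\mathbb E\frac1{1+D}.
$$

Both expectations are asymptotic to $2/p$. Let $p\to\infty$ and then $r\to\infty$. □

## C Proof of Theorem 2

*Upper bound.* Write $\varepsilon=\varepsilon_m(n)$. Call a node heavy if $P(t)>n\varepsilon$, and let $\pi=\mathbb P(Q_m>n\varepsilon)$. By (4), $\pi\le\varepsilon$.

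By Lemma 6 and (8), the heavy terms of (11) have total expected absolute value at most $2h\pi$. The other terms are still martingale increments. Their sum has second moment at most

$$
\frac{h^2}n\,\mathbb E\big[Q_m\mathbf 1\{Q_m\le n\varepsilon\}\big]=h^2\varepsilon(\varepsilon-\pi),
$$

by (4). Write $\pi=\varepsilon(1-s^2)$ with $0\le s\le1$. The error is at most $h\varepsilon(2-2s^2+s)\le\frac{17}8h\varepsilon$.

*Lower bound.* Write $\varepsilon=\varepsilon_1(n)$ and $Z=(X_3,\dots,X_p)$.

**Step 1: reduction to a square function.** Call a node *active* if no strict ancestor tests $X_1$ or $X_2$. Call it *deciding* if it is active and tests one of them. In each tree, the deciding nodes partition the input space.

In the subtree at a deciding node $t$, the variable $X_1$ collects $hP(t)$ if $v(t)=X_2$, and $0$ otherwise. Given the deciding nodes, these alternatives are independent and equally likely. With $y_t=P(t)/(n\varepsilon)$, the error is therefore $\frac{h\varepsilon}2\sum_{t\text{ deciding}}\pm y_t$, with independent fair signs.

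Khinchin's inequality $\mathbb E|\sum\pm y_t|\ge(\frac12\sum y_t^2)^{1/2}$ (Szarek, 1976) gives

$$
\mathbb E|\mathrm{Imp}_n(X_1)-\mathrm{Imp}(X_1)|\ge\frac{h\varepsilon}{2\sqrt2}\,\mathbb ER,\qquad R=\Big(\sum_{t\text{ deciding}}y_t^2\Big)^{1/2}.
$$

As $10\sqrt2<15$, it suffices to show that $\mathbb ER\ge1/5$.

**Step 2: a compensator and its mean.** Let $f(y)=\min\{y,y^2\}$. Reveal the splits of the active nodes $t_1,t_2,\dots$ in breadth-first order. Put $\xi_i=y_{t_i}$ if $t_i$ is deciding and $\xi_i=0$ otherwise, padding the sequence with zeros. Define

$$
\Lambda=\sum_i\mathbb E[f(\xi_i)\mid\text{past}]=\sum_{t\text{ active}}\frac{2f(y_t)}{p-\mathrm{depth}(t)}.
$$

Let $Q'$ be the mass of the deciding node of a random observation in one tree. That node contains the one at which the observation meets $X_1$, so $Q'\ge Q_1$. By (4),

$$
\mathbb E\Lambda=\mathbb E\sum_{t\text{ deciding}}f(y_t)=\frac1\varepsilon\,\mathbb E\min\Big\{1,\frac{Q'}{n\varepsilon}\Big\}\ge1.
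$$

**Step 3: its second moment.** We use the argument of Khas'minskii's lemma. Fix a tree and a value $z$ of $Z$. Let $B_k$ be the set of the first $k$ variables on the branch of $z$, and let $\tau$ be the depth of its deciding node. The function $q(B)=\min\{1,P(B=z_B)/(n\varepsilon)\}$ is non-increasing in $B$.

Put $\alpha_k=\frac2{p-k}q(B_k)$ for $k\le\tau$ and $\alpha_k=0$ afterwards, and let $A_{T,z}=\sum_k\alpha_k$. Then

$$
\Lambda=\frac1{n\varepsilon}\sum_T\sum_zP(z)A_{T,z}.
$$

An active node of depth $k$ is deciding with probability $2/(p-k)$. Given the first $i$ variables, on the event $\tau\ge i$, the sum $\sum_{k\ge i}\alpha_k$ therefore has the same conditional mean as $q(B_\tau)$. In particular, $\mathbb EA_{T,z}=\mathbb Eq(B_\tau)$.

A uniform ordering restricts to a uniform ordering on any subset. Under the same conditioning, $B_\tau$ thus has the law of $B_i\cup\tilde B$, where $\tilde B$ is an independent, unconditioned copy of $B_\tau$. The conditional mean is then at most $\mathbb Eq(\tilde B)=\mathbb EA_{T,z}$. Consequently

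$$
\mathbb EA_{T,z}^2\le2\,\mathbb E\sum_i\alpha_i\sum_{k\ge i}\alpha_k\le2(\mathbb EA_{T,z})^2.
$$

Minkowski's inequality gives $(\mathbb E\Lambda^2)^{1/2}\le\sqrt2\,\mathbb E\Lambda$.

**Step 4: stopping.** Let $\sigma$ be the first index with $\sum_{i\le\sigma}\xi_i^2>1$, or $\infty$ if there is none. Then $\mathbb P(\sigma<\infty)=\mathbb P(R>1)\le\mathbb ER$. With the convention $\xi_\infty=0$,

$$
\sum_{i\le\sigma}f(\xi_i)\le\Big(\sum_{i<\sigma}\xi_i^2\Big)^{1/2}+\xi_\sigma\le\sqrt2\,R.
$$

The event $\{i\le\sigma\}$ is determined by the past, so

$$
\mathbb E[\Lambda\mathbf 1\{\sigma=\infty\}]\le\mathbb E\sum_{i\le\sigma}f(\xi_i)\le\sqrt2\,\mathbb ER.
$$

On $\{\sigma<\infty\}$ we use Cauchy–Schwarz and Step 3, and obtain

$$
\mathbb E\Lambda\le\sqrt2\,\mathbb ER+\sqrt2\,\mathbb E\Lambda\,\sqrt{\mathbb ER}.
$$

Since $\mathbb E\Lambda\ge1$, this yields $1\le\sqrt2\,(\mathbb ER+\sqrt{\mathbb ER})$, which forces $\mathbb ER>1/5$. □

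## D Proof of Theorem 3

We write the error as a martingale plus a remainder. An entropy argument controls the remainder, and the martingale is small exactly when its largest jumps are.

Let $\Gamma_k\in\mathbb R^p$ be the part of the importance vector (1) collected at depth $k$. Put $G_k=\mathbb E\|\Gamma_k\|_1=I_{k+1}-I_k$, so that $\sum_kG_k\le h$.

### D.1 Early splits have little effect on later gains

Let $u_k$ be the uniform law on $\mathcal P_k(V)$. The next lemma is a known case of entropy contraction (see Cryan et al., 2021). We include a short proof.

**Lemma 7.** *Let $1\le\ell\le k\le p$. Let $B$ have law $\mu_k$ on $\mathcal P_k(V)$, and let $\mu_\ell$ be the law of a uniform $\ell$-subset of $B$. Then $\mathrm{KL}(\mu_\ell\|u_\ell)\le\frac\ell k\mathrm{KL}(\mu_k\|u_k)$.*

*Proof.* List $B$ in uniform order as $U_1,\dots,U_k$. By the chain rule, $\mathrm{KL}(\mu_i\|u_i)=\sum_{s\le i}e_s$, where $e_s=\ln(p-s+1)-H(U_s\mid U_{<s})$. With $r=p-s+1$, exchangeability gives

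$$
e_{s+1}-e_s=I(U_s;U_{s+1}\mid U_{<s})+\ln(1-1/r).
$$

Given $U_{<s}$, the variables $U_s$ and $U_{s+1}$ have a common law on $r$ points and are always distinct. Under the product of their laws, they are distinct with probability at most $1-1/r$. By data processing, their mutual information is at least $-\ln(1-1/r)$. So $e_s$ is non-decreasing, which proves the claim. □

**Lemma 8.** *There is a universal function $\omega$, with $\omega(q)\to0$ as $q\to\infty$, such that for all $q\ge2$ and all integers $1\le\ell_k\le\sqrt k$,*

$$
\sum_{k=q}^{p-1}\mathbb E\,\big\|\mathbb E[\Gamma_k\mid\mathcal F_{\ell_k}]-\mathbb E\Gamma_k\big\|_1\le h\,\omega(q).
$$

*Proof.* By the triangle inequality we may take $n=1$. Fix $k$ with $G_k>0$ and write $\ell=\ell_k$.

Let $\nu$ be the following law. Draw an input $x\sim P$ and an independent $B\sim u_k$. Given $B$, draw independently a uniform $X_m\notin B$ and a uniform $\ell$-subset $A\subseteq B$. These represent the first $k$ variables on the branch of $x$, the next variable, and the first $\ell$ variables.

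The function $g=I(X_m;Y\mid B=x_B)$ has mean $G_k$ under $\nu$, so $\mu=(g/G_k)\,\nu$ is a probability law. Under $\mu$, given $(x,B,m)$, the set $A$ is still uniform among the $\ell$-subsets of $B$.

Let $A^x$ be the set of the first $\ell$ variables on the branch of $x$ in the actual tree. The $m$-th coordinate of $\mathbb E[\Gamma_k\mid\mathcal F_\ell]$ is $G_k\sum_x\mu(x,A^x,m)/u_\ell(A^x)$, and that of $\mathbb E\Gamma_k$ is $G_k\sum_x\mu(x,m)$. Each $A^x$ has law $u_\ell$. The triangle inequality, Pinsker's inequality and Lemma 7 bound the $k$-th term of the lemma by

$$
G_k\sum_{x,A,m}\big|\mu(x,A,m)-\mu(x,m)u_\ell(A)\big|
\le G_k\sqrt{\frac{2\ell}k\,\mathbb E_\mu\,\mathrm{KL}\big(\mu(B\mid x,m)\,\|\,u_k\big)}.
$$

By the chain rule, the averaged divergence is at most the divergence of $\mu(x,m,B)$ from $P(x)\,p^{-1}u_k(B)$. The corresponding density is at most $\frac h{G_k}\cdot\frac p{p-k}\le(k+1)h/G_k$. With $y=G_k/h$, the term is therefore at most

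$$
\sqrt2\,h\,k^{-1/4}\,y\sqrt{\ln((k+1)/y)}.
$$

If $y\ge k^{-4}$, this is at most $G_kk^{-1/4}\sqrt{12\ln k}$. Otherwise the inequality $\ln z\le z$ bounds it by $2hk^{-7/4}$. We may thus take

$$
\omega(q)=\sup_{k\ge q}k^{-1/4}\sqrt{12\ln k}+2\sum_{k\ge q}k^{-7/4}.\qquad\square
$$

### D.2 Three estimates

The forest has at most $na^k$ nodes of depth $k$, and each satisfies $\gamma(t)/n\le\sum_mJ_m$. Hence

$$
G_k\le na^k\mathcal L. \tag{12}
$$

Next, let $U$ be the set of variables tested at depths less than $k$. Then $\mathbb E\sum_{X_m\in U}\mathrm{Imp}_n(X_m)\ge I_k$. There are at most $na^k$ such nodes, and each draws uniformly among at least $p-k+1$ variables. Since $\sum_m\mathrm{Imp}(X_m)\le h$, we have $\mathbb E\sum_{X_m\in U}\mathrm{Imp}(X_m)\le hna^k/(p-k+1)$. Therefore

$$
I_k\le\mathcal E+\frac{hna^k}{p-k+1}. \tag{13}
$$

Finally, let $J_m^{<k}$ and $J_m^{\ge k}$ be the maxima defining $J_m$ restricted to depths $<k$ and $\ge k$, an empty maximum being $0$. The squared gains in the subtree at $s$ sum to at most $h^2P(s)^2$. By Cauchy–Schwarz,

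$$
\mathbb E\sum_mJ_m^{\ge k}\le\frac1n\Big(p\,\mathbb E\sum_{\mathrm{depth}(t)\ge k}\gamma(t)^2\Big)^{1/2}\le h\sqrt{pc_k/n}. \tag{14}
$$

### D.3 The remainder

Let $p\ge4$ and $K=\lfloor\sqrt p\rfloor$, so that $K\le p/2$. Put $C_k=\mathbb E[\Gamma_k\mid\mathcal F_k]$ and $W=\sum_{k\ge K}\Gamma_k$. The error vector equals $M+\Delta$, where

$$
M=\sum_{k<K}(\Gamma_k-C_k),\qquad\Delta=\sum_{k<K}(C_k-\mathbb E\Gamma_k)+(W-\mathbb EW).
$$

We claim that **if $\mathcal E\to0$ or $\mathcal L\to0$, then $\mathbb E\|\Delta\|_1\to0$.**

The $m$-th coordinate of $C_k$ is

$$
\frac1{n(p-k)}\sum_{\mathrm{depth}(t)=k}P(t)I(X_m;Y\mid t).
$$

For $\ell\le k<K$, inequality (9) thus applies to $C_k$ with $\alpha=2h/\sqrt p$. For $\ell\le K$, it applies to $W$ with $\alpha=h$. Using $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_2$, we get

$$
\mathbb E\|C_k-\mathbb E[\Gamma_k\mid\mathcal F_\ell]\|_1\le2h\sqrt{c_\ell/n},\qquad
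\mathbb E\|W-\mathbb E[W\mid\mathcal F_\ell]\|_1\le h\sqrt{pc_\ell/n}. \tag{15}
$$

Fix $q\ge2$ and let $p$ be large enough that $K\ge q$. For $k<q$, use (15) with $\ell=0$, or the trivial bound $2G_k$. For $q\le k<K$, use (15) with $\ell=\lfloor\sqrt k\rfloor$. For $W$, use it with $\ell=\lfloor\sqrt K\rfloor$. Lemma 8 handles the remaining conditional expectations, and we obtain

$$
\mathbb E\|\Delta\|_1\le2\sum_{k<q}\min\Big\{G_k,\frac h{\sqrt n}\Big\}+h\,\omega(q)+2h\sum_{q\le k<K}\sqrt{c_{\lfloor\sqrt k\rfloor}}+h\sqrt{p\,c_{\lfloor\sqrt K\rfloor}}.
$$

By (7), the last term tends to zero, and the third is at most

$$
2h\sum_{k\ge q}e^{-\beta\lfloor\sqrt k\rfloor/2}+2h\sqrt{p\eta_p}.
$$

Each term of the first sum tends to zero. Otherwise, along a subsequence, $n$ would be bounded and $G_k$ would stay away from zero. This contradicts (12) if $\mathcal L\to0$. It contradicts (13) if $\mathcal E\to0$, because $G_k\le I_{k+1}$.

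Letting $p\to\infty$ and then $q\to\infty$ proves the claim.

### D.4 The martingale

Fix $m$ and reveal the splits of the nodes $t_1,t_2,\dots$ of depth less than $K$ in breadth-first order. Put $\xi_i=\mathbf 1\{v(t_i)=X_m\}\,\gamma(t_i)/n$, padding with zeros, and $\bar\xi_i=\mathbb E[\xi_i\mid\text{past}]$. Then

$$
M_m=\sum_i(\xi_i-\bar\xi_i),\qquad J_m^{<K}=\max_i\xi_i.
$$

*Sufficiency.* We use two classical inequalities, valid for every finite integrable adapted sequence with universal constants $C'$ and $C''$:

$$
\mathbb E\Big|\sum_i(\xi_i-\bar\xi_i)\Big|\le C'\,\mathbb E\Big(\sum_i(\xi_i-\bar\xi_i)^2\Big)^{1/2}\quad\text{(Davis, 1970)},
$$

$$
\mathbb E\Big(\sum_i\bar\xi_i^2\Big)^{1/2}\le C''\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\quad\text{(Lépingle, 1978)}.
$$

Since $\sum_i\xi_i^2\le J_m\,\mathrm{Imp}_n(X_m)$, these inequalities and Cauchy–Schwarz give $\mathbb E|M_m|\le C\sqrt{\mathbb EJ_m\cdot\mathrm{Imp}(X_m)}$, with $C=C'(1+C'')$. Summing over $m$ yields

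$$
\mathcal E\le C\sqrt{h\mathcal L}+\mathbb E\|\Delta\|_1.
$$

By D.3, $\mathcal L\to0$ implies $\mathcal E\to0$.

*Necessity.* Suppose that $\mathcal E\to0$. By D.3, $\mathbb E\|M\|_1\to0$.

Whenever $\xi_i>0$, we have $\bar\xi_i=\xi_i/(p-\mathrm{depth}(t_i))\le\xi_i/2$. Hence $J_m^{<K}$ is at most twice the largest increment of the martingale, and so at most four times its largest absolute partial sum. Doob's maximal inequality gives

$$
\mathbb P(J_m^{<K}>\lambda)\le\min\{1,\,4\,\mathbb E|M_m|/\lambda\}\le2\sqrt{\mathbb E|M_m|/\lambda}.
$$

Integrating over $0<\lambda<\mathrm{Imp}(X_m)$, we get

$$
\mathbb E\min\{J_m^{<K},\mathrm{Imp}(X_m)\}\le4\sqrt{\mathrm{Imp}(X_m)\,\mathbb E|M_m|}.
$$

As $J_m^{<K}\le\mathrm{Imp}_n(X_m)$, its excess over $\mathrm{Imp}(X_m)$ is at most $|\mathrm{Imp}_n(X_m)-\mathrm{Imp}(X_m)|$. Summing over $m$ and adding (14) at depth $K$ gives

$$
\mathcal L\le\mathcal E+4\sqrt{h\,\mathbb E\|M\|_1}+h\sqrt{pc_K/n}.
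$$

The first two terms tend to zero, and so does the third by (7). □

## E Proof of Corollary 4

The gains at depths less than $k$ give $\mathbb E\sum_mJ_m^{<k}\le I_k$. With (14), this yields $\mathcal L\le I_k+h\sqrt{pc_k/n}$, and the first statement follows from Theorem 3.

If $na^k/p\to0$, then $k=O(\log p)$, and the second statement follows from (13). □

## F Proof of Theorem 5

The unused inputs remain independent given a node $t$. Hence $g_t(S)=I(X_m;Y,S\mid t)$, which is non-decreasing in $S$. Applying (10) to $g_t$ itself gives

$$
\sum_j|\delta_t(j)|=2\big(\mathbb Eg_t(S)-g_t(\emptyset)\big)\le2\,\mathbb Eg_t(S).
$$

In one tree, sum $P(t)\,\mathbb Eg_t(S)$ over the nodes of depth $k$ above which $X_m$ is unused. The expectation of this sum is the expected importance that $X_m$ collects at depths $k$ and beyond, which is at most $\mathrm{Imp}(X_m)$. The terms of (11) at depth $k$ thus have total expected absolute value at most $2\,\mathrm{Imp}(X_m)/(p-k)$. Summing over $k<\ell$,

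$$
\mathbb E\,\big|\mathbb E[\mathrm{Imp}_n(X_m)\mid\mathcal F_\ell]-\mathrm{Imp}(X_m)\big|\le\frac{2\ell}{p-\ell+1}\,\mathrm{Imp}(X_m).
$$

By (9), applied to the gains at depths $\ell$ and beyond, the rest of the error vector has expected squared Euclidean norm at most $h^2c_\ell/n$. It contributes at most $h\sqrt{c_\ell/n}$ to one coordinate, and at most $h\sqrt{pc_\ell/n}$ to the total error.

By independence, $c_\ell$ is the average over $\ell$-subsets of the products of the numbers $\sum_xP(X_j=x)^2$. Maclaurin's inequality gives $c_\ell\le\rho^\ell$. Both bounds follow, the second because $\sum_m\mathrm{Imp}(X_m)=I(V;Y)$. □
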